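# Convergence Rates of Optimal Diagonal Models for Linear Time-invariant Systems with Affine Parametric Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolatory $\mathcal H_2\otimes\mathcal L_2$-optimality conditions are known for diagonal models with affine poles and constant residues. We determine how the best error of such models decays with their order $r$. The result covers every system of finite order $n$ with constant input and output matrices whose state matrix is affine in $d$ parameters and stable on a convex body. Each such system has an integer $\kappa$, the degree of a Hilbert polynomial, such that the best error is $\exp(-\Theta(r^{1/\kappa}))$ as $r\to\infty$, or eventually zero if $\kappa=0$. For one parameter there are exactly three cases, which we identify from the poles and residues. In general $\kappa\le\min\{d+1,2n-2\}$, with equality for almost every system.

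## 1 Introduction

We study the parametric linear time-invariant system (full-order model, FOM)

$$
\dot x(t,q)=\mathcal A(q)x(t,q)+Bu(t),\qquad y(t,q)=Cx(t,q),\qquad \mathcal A(q)=A_0+\sum_{i=1}^d q_iA_i, \tag{1.1}
$$

with real matrices, $n$ states, and any number of inputs and outputs. The parameter ranges over a compact convex set $\mathcal Q\subset\mathbb R^d$, $d\ge1$, with nonempty interior. We assume that the eigenvalues of $\mathcal A(q)$ have negative real parts for all $q\in\mathcal Q$, and that the transfer function $H(s,q)=C(sI-\mathcal A(q))^{-1}B$ is not identically zero.

For $\lambda\in\mathbb C^{d+1}$ write $\lambda(q)=\lambda\cdot(1,q)$, where the dot product is bilinear. The stable affine poles form the open convex set

$$
\Omega=\{\lambda\in\mathbb C^{d+1}:\operatorname{Re}\lambda(q)<0\text{ for all }q\in\mathcal Q\}.
$$

A *diagonal model* of order $r$ is

$$
\widehat H(s,q)=\sum_{\ell=1}^r\frac{c_\ell b_\ell^*}{s-\lambda_\ell(q)},\qquad\lambda_\ell\in\Omega, \tag{1.2}
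$$

with constant complex vectors $b_\ell,c_\ell$. Let $\varepsilon_r$ be the infimum, over all such models, of

$$
\|H-\widehat H\|_{\mathcal H_2\otimes\mathcal L_2}=\left(\frac1{2\pi}\int_{\mathcal Q}\int_{\mathbb R}\|H(\mathrm i\omega,q)-\widehat H(\mathrm i\omega,q)\|_{\mathrm F}^2\,d\omega\,dq\right)^{1/2}.
$$

This norm comes from Baur et al. [BBBG11], and Hund et al. [HMMS22] developed a gradient-based method for minimizing it. Mlinarić, Benner, and Gugercin [MBG24] derived interpolatory optimality conditions for diagonal models. For (1.2) with $d=1$ and a diagonal FOM, these become Hermite conditions on a function of two variables. The conditions describe an optimal model but not the size of its error.

Without parameters, $\varepsilon_n=0$ because diagonalizable matrices are dense. With parameters, the $A_i$ need not commute and the sequence $\varepsilon_r$ need not terminate. Orders above $n$ are meaningful here, since evaluating (1.2) takes $O(r)$ operations and no linear solve. We therefore ask: *which rates of decay can $\varepsilon_r$ have, and what property of the given system selects the rate?*

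Width estimates give root-exponential upper bounds for affine parametric problems [CD15]. Bělík, Chen, and Narayan [BCN25] apply them to dissipative systems, using projected models that need not be diagonal. Expansions of multivariate holomorphic functions in series of partial fractions are studied in [AK11]. The multivariate Kronecker theorem [Mou18] describes when a finite expansion, possibly with repeated poles, exists. In one variable, exact rates of rational approximation are known for individual multivalued functions [BSY24]. We know of no corresponding result for (1.2).

We attach an integer $\kappa$ to $H$ and prove that, unless $\varepsilon_r$ is eventually zero, accuracy $\varepsilon$ requires order $\Theta(\log^\kappa(1/\varepsilon))$. Both bounds hold for each individual FOM. The implied constants depend on the FOM and on $\mathcal Q$, while $\kappa$ does not depend on $\mathcal Q$.

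Section 2 defines $\kappa$ and collects background, and Section 3 proves the rate. Sections 4 and 5 compute $\kappa$ for one and for several parameters. Examples and conclusions follow in Sections 6 and 7.

## 2 Background

With $p=(p_0,\dots,p_d)$, define

$$
F(s,p)=C\Big(sI-\sum_{i=0}^dp_iA_i\Big)^{-1}B,\qquad D(s,p)=\det\Big(sI-\sum_{i=0}^dp_iA_i\Big).
$$

Then $F$ is homogeneous of degree $-1$ and $H(s,q)=F(s,1,q)$. In the same way, (1.2) becomes $\widehat F=\sum_\ell c_\ell b_\ell^*/(s-\lambda_\ell\cdot p)$. For a polynomial $P$ in $d+2$ variables put $P^\flat(\lambda)=P(1,-\lambda)$. If $P$ is homogeneous of degree $k$, then

$$
P(\partial)\frac1{s-\lambda\cdot p}=\frac{(-1)^kk!\,P^\flat(\lambda)}{(s-\lambda\cdot p)^{k+1}}. \tag{2.1}
$$

Let $f$ be a homogeneous rational function on $\mathbb C^m$, possibly matrix-valued. The ideal $\operatorname{Ann}(f)=\{P:P(\partial)f=0\}$ is homogeneous, and its quotient ring has Hilbert function

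$$
h_f(k)=\dim\operatorname{span}\{\partial^\alpha f:|\alpha|=k\}.
$$

For large $k$ this is a polynomial in $k$. We call its degree the *exponent* $\kappa(f)$, with $\kappa(f)=-1$ if $f$ is a polynomial. Equivalently, $\kappa(f)$ is the dimension of the projective zero set of $\operatorname{Ann}(f)$. We call $f$ *free* if $\operatorname{Ann}(f)=0$, that is, if $\kappa(f)=m-1$. The exponent of the FOM is $\kappa=\kappa(F)\ge0$.

**Lemma 2.1.**

1. If $P(\partial)f=0$ and $N$ is a homogeneous polynomial of degree $j$, then $P^{j+1}(\partial)(Nf)=0$. Hence $\kappa(Nf)\le\kappa(f)$.
2. The exponent of a matrix is the largest exponent of its entries. The exponent of a sum of functions of equal degree is at most the largest exponent of its terms.
3. Restriction to a linear subspace not contained in the polar set does not increase the exponent.

*Proof.* Leibniz's rule reads $Q(\partial)(Nf)=\sum_\alpha\frac{\partial^\alpha N}{\alpha!}(\partial^\alpha Q)(\partial)f$. For $Q=P^{j+1}$ and $|\alpha|\le j$, the polynomial $\partial^\alpha Q$ is a multiple of $P$, which proves the first claim. For the second, the intersection of the annihilators is the annihilator of the matrix, and it annihilates the sum. For the third, derivatives of a restriction are restrictions of derivatives. ∎

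We use two classical theorems. Here $\mathcal O(W)$ is the space of holomorphic functions on $W$ with locally uniform convergence.

**Theorem 2.2** (Martineau, Aizenberg; see [APS04, Chapter 3]). *Let $W\subset\mathbb C^{d+1}$ be a bounded convex domain, and let $W^*=\{(s,p):s\ne\lambda\cdot p\text{ for all }\lambda\in W\}$. If $f$ is holomorphic and homogeneous of degree $-1$ on an open cone containing $W^*$, then there is a continuous linear functional $\mu$ on $\mathcal O(W)$ with*

$$
f(s,p)=\mu\Big(\lambda\mapsto\frac1{s-\lambda\cdot p}\Big),\qquad(s,p)\in W^*. \tag{2.2}
$$

**Theorem 2.3** (Grothendieck [Gro66]). *On a smooth affine complex variety, integration identifies the cohomology of the complex of regular algebraic differential forms with singular cohomology over $\mathbb C$.*

The letter $M$ denotes constants that may change from line to line. They never depend on $k$, on $r$, or on the approximating model. Let $\|P\|$ be the sum of the moduli of the coefficients of $P$. For polynomials of degree at most $k$, the following agree up to factors $M^{k+1}$, by Cauchy's estimates and Legendre expansion: $\|P\|$ in any fixed linear coordinates, the maximum of $|P|$ on a fixed complex ball, and the $\mathcal L_2$ norm on a fixed real box. Differentiating monomials gives

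$$
\|P(\partial)R\|\le k!\,2^{\deg R}\|P\|\,\|R\|\qquad(P\text{ homogeneous of degree }k). \tag{2.3}
$$

## 3 The $\mathcal H_2\otimes\mathcal L_2$-optimal Rate

### 3.1 Superpositions of Stable Poles

We first write the FOM as a superposition of stable affine poles, subject to the relations in the ideal

$$
J=\{P^\flat:P\in\operatorname{Ann}(F)\}\subset\mathbb C[\lambda].
$$

The zero set of $J$ is an affine part of the projective zero set of $\operatorname{Ann}(F)$, so its dimension is at most $\kappa$.

**Lemma 3.1.** *There is a bounded convex domain $W\subset\Omega$ such that every entry $f$ of $F$ has a representation (2.2) with $\mu(J)=0$.*

*Proof.* Let $(s,p)\ne0$ and $D(s,p)=0$, so that $p\neq0$. We claim that the hyperplane $\{\lambda:\lambda\cdot p=s\}$ meets $\Omega$.

Otherwise, by convex separation, we may multiply $(s,p)$ by a unimodular number so that $\operatorname{Re}(\lambda\cdot p)<\operatorname{Re}s$ on $\Omega$. Since $\Omega$ is invariant under imaginary translations, $p$ is real. Since $\Omega$ is a cone, $\operatorname{Re}s\ge0$ and $\lambda\cdot p\le0$ for all real $\lambda\in\overline\Omega$. The bipolar theorem gives $p=t(1,q)$ with $t>0$ and $q\in\mathcal Q$. Then $s/t$ is an eigenvalue of $\mathcal A(q)$, contradicting stability.

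The projective zero set of $D$ is compact, and meeting an open set is an open condition on hyperplanes. Thus all these hyperplanes meet $W=\Omega\cap\{|\lambda|<\rho\}$ for some $\rho$. Hence $D\ne0$ on $W^*$, and Theorem 2.2 applies.

As $W$ is bounded, $W^*$ is a neighborhood of $(1,0)$. Apply a homogeneous $P\in\operatorname{Ann}(F)$ to (2.2) at that point. By (2.1), $\mu(P^\flat)=0$. ∎

Next we discretize $\mu$. The localization in the proof follows the idea of the Ehrenpreis–Palamodov fundamental principle [Ehr70].

**Lemma 3.2.** *Let $\mu$ be as in Lemma 3.1. There is a compact set $K\subset W$ and, for each $k\ge1$, a linear combination $\mu_k$ of at most $Mk^\kappa$ point evaluations in $K$ such that*

$$
|\mu(\varphi)-\mu_k(\varphi)|\le M2^{-k}\max_K|\varphi|,\qquad\varphi\in\mathcal O(W).
$$

*Proof.* By Noether normalization, there are linear coordinates $\lambda=(u,v)\in\mathbb C^\kappa\times\mathbb C^{d+1-\kappa}$ in which $J$ contains, for each $i$, a polynomial $g_i(u,v_i)$ monic in $v_i$. Either group of coordinates may be empty.

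Around each point of $W$ choose a polydisc $\Delta=\Delta'\times\Delta''$, with closure in $W$, such that $g_i(u,\cdot)$ has no root on the boundary of the $i$th factor of $\Delta''$ for $u\in\overline{\Delta'}$. Let $w_i(u,\cdot)$ be the monic polynomial formed from the roots inside that factor. Its coefficients are holomorphic, and $g_i/w_i$ is a unit on $\Delta$. Weierstrass division by the $w_i$ gives

$$
\varphi\equiv\sum_{\beta:\ \beta_i<\deg w_i}\varphi_\beta(u)v^\beta\pmod{J\mathcal O(\Delta)}. \tag{3.1}
$$

For fixed $u$, the right-hand side is the tensor-product Hermite interpolant of $\varphi(u,\cdot)$ at the roots of the $w_i$. Hermite's contour formula yields $\sup_{\Delta'}|\varphi_\beta|\le M\max_{\overline\Delta}|\varphi|$.

Cover $W$ by countably many sets $U_j=\frac12\Delta_j'\times\Delta_j''$, where $\frac12\Delta_j'$ is the concentric polydisc with half the radii. For a convex open set $U$, the ideal $J\mathcal O(U)$ is closed, and $\mathcal O(U)/J\mathcal O(U)$ is the space of sections of $\mathcal O/J\mathcal O$ over $U$. These are standard consequences of Cartan's Theorem B [GR65]. Restriction therefore maps $\mathcal O(W)/J\mathcal O(W)$ bijectively onto the closed subspace of compatible families in $\prod_j\mathcal O(U_j)/J\mathcal O(U_j)$. By the open mapping theorem for Fréchet spaces, this map is a homeomorphism.

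Polynomials are dense in $\mathcal O(W)$, so $\mu$ vanishes on $J\mathcal O(W)$. It is consequently bounded by finitely many seminorms of the local quotients. Using the representatives (3.1), we obtain

$$
|\mu(\varphi)|\le M\max_{j\le j_0,\ \beta}\ \sup_{\frac12\Delta_j'}|\varphi_{j\beta}|.
$$

By the Hahn–Banach theorem, $\mu(\varphi)=\sum_{j\le j_0,\beta}\mu_{j\beta}(\varphi_{j\beta})$, where each $\mu_{j\beta}$ is bounded for the supremum norm on $\frac12\Delta_j'$. Put $K=\bigcup_{j\le j_0}\overline{\Delta_j}$.

Normalize $\frac12\Delta_j'$ to the unit polydisc, and replace $\varphi_{j\beta}$ by its polynomial interpolant on the $k^\kappa$ points whose coordinates are $k$th roots of unity. This reduces the exponents of each monomial modulo $k$. The Taylor coefficient of $u^\alpha$ is at most $2^{-|\alpha|}\sup_{\Delta_j'}|\varphi_{j\beta}|$, so the total change is at most $M2^{-k}\max_K|\varphi|$.

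The resulting functional is a combination of the coefficients of $j_0k^\kappa$ Hermite interpolants, each with boundedly many nodes. By the contour formula, these coefficients depend continuously on the nodes, uniformly for $\max_K|\varphi|\le1$. We may thus separate repeated nodes at a further cost of $2^{-k}\max_K|\varphi|$. Only point evaluations remain. ∎

### 3.2 Differential Operators Applied to the FOM

For the lower bound we annihilate the diagonal model by a differential operator, as in Prony's method [Mou18] and the method of partial derivatives [NW96]. The difficulty is to show that this operator cannot make the FOM more than exponentially small. We do so by finding a nonzero period. The use of Theorem 2.3 to analyze vanishing periods goes back to Atiyah, Bott, and Gårding [ABG73].

In this subsection, $G$ is a nonzero homogeneous polynomial on $\mathbb C^m$ with $m\ge2$. We put $U=\{G\ne0\}$, and $\mathcal R$ is the ring of quotients of polynomials by powers of $G$.

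**Lemma 3.3.** *Let $f\in\mathcal R$ be free and homogeneous of degree $-m-j$, where $j\ge0$. There are $a\in\mathbb C^m\setminus\{0\}$ and a smooth compact $m$-chain $\Gamma$ in $U$, with boundary in $\{y:a\cdot y=0\}$, such that*

$$
\int_\Gamma(a\cdot y)^jf(y)\,dy\ne0,\qquad dy=dy_1\wedge\dots\wedge dy_m.
$$

*Proof.* Let $\mathbb K$ be the field generated over $\mathbb Q$ by the coefficients of $G$ and of the numerator of $f$. Choose $a$ with coordinates algebraically independent over $\mathbb K$, and put $Y=U\cap\{a\cdot y=0\}$. Suppose that all the integrals vanish.

Taking closed chains and using Theorem 2.3, we find $(a\cdot y)^jf\,dy=d\eta$ with $\eta$ regular on $U$. The pullback $\eta|_Y$ is closed. By Stokes' theorem, it integrates to zero over every cycle of $Y$ that bounds in $U$, so its class is the restriction of a class on $U$. After subtracting a closed regular form from $\eta$, Theorem 2.3 gives $\eta|_Y=d\theta$ with $\theta$ regular on $Y$. Since $Y$ is closed in the affine variety $U$, the form $\theta$ extends to $U$. Subtracting its differential, we obtain $\eta|_Y=0$.

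Write $\eta$ as the contraction of $dy$ with a vector field $v\in\mathcal R^m$. Then

$$
(a\cdot y)^jf=\operatorname{div}v,\qquad a\cdot v=(a\cdot y)w
$$

for some $w\in\mathcal R$. Taking homogeneous components, we may assume that $w$ has degree $-m$.

These equations form a finite linear system over $\mathbb K(a)$ for the coefficients of the numerators of $v$ and $w$. They thus have a solution over that field. Clear denominators and regard $a$ as an indeterminate. We get a nonzero polynomial $g$, a vector $v\in\mathcal R[a]^m$, and $w\in\mathcal R[a]$ of degree $-m$ in $y$, with

$$
g(a)(a\cdot y)^jf=\operatorname{div}_yv,\qquad a\cdot v=(a\cdot y)w. \tag{3.2}
$$

Define the linear map $\Phi:\mathcal R[a]\to\mathcal R$ by $\Phi(a^\alpha\psi)=\partial^\alpha\psi$ for $\psi\in\mathcal R$. Then

$$
\Phi(\operatorname{div}_yv)=\sum_i\partial_i\Phi(v_i)=\Phi(a\cdot v).
$$

If $\psi\in\mathcal R[a]$ is homogeneous of degree $l$ in $y$, Euler's identity gives

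$$
\Phi((a\cdot y)\psi)=(m+l)\Phi(\psi).
$$

In particular $\Phi((a\cdot y)w)=0$, whereas $j$ applications give $\Phi((a\cdot y)^jf)=(-1)^jj!\,f$. Applying $\Phi$ to (3.2) now shows $g(\partial)f=0$. This contradicts freeness. ∎

**Lemma 3.4.** *Let $f\in\mathcal R$ be homogeneous with $\kappa(f)\ge1$. There are a compact set $K\subset U$ and a polynomial algebra $S$, generated by $\kappa(f)+1$ independent linear forms, such that*

$$
\|P\|\le\frac{M^{k+1}}{k!}\max_K|P(\partial)f| \tag{3.3}
$$

*for every $k$ and every homogeneous $P\in S$ of degree $k$.*

*Proof.* Suppose first that $f$ is free, and let $S$ consist of all polynomials. Derivatives of $f$ are free. By Cauchy's estimates, (3.3) for a fixed derivative implies (3.3) for $f$ with a larger $K$. We may therefore assume that $f$ has degree $-m-j$ with $j\ge0$.

Take $a$ and $\Gamma$ from Lemma 3.3. For $b$ near $a$, let

$$
T_by=y+\frac{(a-b)\cdot y}{b\cdot\bar a}\,\bar a,
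$$

so that $b\cdot T_by=a\cdot y$. For $b$ in a small ball around $a$, the chains $T_b\Gamma$ lie in a fixed compact set $K\subset U$ and have boundary in $\{b\cdot y=0\}$. Integrating by parts $k$ times gives

$$
\int_{T_b\Gamma}\frac{(b\cdot y)^{j+k}}{(j+k)!}P(\partial)f\,dy=(-1)^kP(b)\int_{T_b\Gamma}\frac{(b\cdot y)^j}{j!}f\,dy.
$$

Every boundary term vanishes because it contains the factor $b\cdot y$. By continuity, the integral on the right is bounded away from zero if the ball is small enough. This bounds $|P(b)|$ on the ball by the right-hand side of (3.3), and the free case follows.

In general, choose generic linear coordinates $(y,z)$ with $y\in\mathbb C^{\kappa(f)+1}$. Then $G(y,0)\not\equiv0$. By graded Noether normalization, $\mathbb C[\partial_y]$ injects into $\mathbb C[\partial]/\operatorname{Ann}(f)$, and finitely many $\partial_z^\beta$ generate this quotient as a $\mathbb C[\partial_y]$-module.

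At least one of the functions $f_\beta(y)=\partial_z^\beta f(y,0)$ belonging to these generators is free. Otherwise a product of their annihilators would be a nonzero operator $Q(\partial_y)$ annihilating $f_\beta$ for every multi-index $\beta$. Then $Q(\partial_y)f$ would vanish to infinite order along $z=0$, and hence identically. This contradicts injectivity.

Apply the free case to this $f_\beta$, with $G(y,0)$ in place of $G$, and take $S=\mathbb C[\partial_y]$. Cauchy's estimate in $z$ bounds $P(\partial_y)f_\beta$ by a constant times the maximum of $|P(\partial_y)f|$ on a compact subset of $U$. ∎

### 3.3 The Rate

**Theorem 3.5.** *Let the FOM (1.1) satisfy the assumptions of Section 1, and let $\kappa$ be its exponent. If $\kappa=0$, then $\varepsilon_r=0$ for all large $r$. If $\kappa\ge1$, there are $\gamma_1,\gamma_2>0$, depending on $H$ and $\mathcal Q$, such that*

$$
\exp(-\gamma_1r^{1/\kappa})\le\varepsilon_r\le\exp(-\gamma_2r^{1/\kappa})
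$$

*for all large $r$.*

*Proof.* For the upper bound, apply Lemmas 3.1 and 3.2 to each entry of $F$, with $\varphi(\lambda)=1/(\mathrm i\omega-\lambda(q))$. Since $K\subset\Omega$ is compact, $\max_K|\varphi|\le M/(1+|\omega|)$ uniformly on $\mathcal Q$. A residue with one nonzero entry has rank one. We thus obtain a model (1.2) of order at most $Mk^\kappa$ with

$$
\|H(\mathrm i\omega,q)-\widehat H(\mathrm i\omega,q)\|_{\mathrm F}\le\frac{M2^{-k}}{1+|\omega|}. \tag{3.4}
$$

Integration proves the upper bound. If $\kappa=0$, the order stays bounded as $k\to\infty$, which proves the first assertion.

Now let $\kappa\ge1$, and fix an entry $f$ of $F$ with $\kappa(f)=\kappa$. Let $\widehat H$ be any model (1.2), let $\delta$ be its error, and let $\hat f$ be the corresponding entry of $\widehat F$. Fix a real box $\Pi=\prod_i[\alpha_i,\beta_i]$ with nonempty interior, contained in

$$
\{\xi=(s,p):s>0,\ p_0>0,\ (p_1,\dots,p_d)/p_0\in\mathcal Q\}.
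$$

Both $f$ and $\hat f$ are smooth on $\Pi$. The bound $|E(s)|\le(2s)^{-1/2}\|E\|_{\mathcal H_2}$ for $s>0$, together with homogeneity, gives

$$
\|f-\hat f\|_{\mathcal L_2(\Pi)}\le M\delta. \tag{3.5}
$$

Take $S$ and $K$ from Lemma 3.4 with $G=D$, and put $k=\lceil\kappa r^{1/\kappa}\rceil$. The degree-$k$ part of $S$ has dimension $\binom{k+\kappa}{\kappa}>r$. It therefore contains a polynomial $P$ with $\|P\|=1$ and $P^\flat(\lambda_\ell)=0$ for all $\ell$. By (2.1), $P(\partial)\hat f=0$.

Write $P(\partial)f=k!\,R/D^{k+1}$, where $R$ is a polynomial of degree at most $n(k+1)$. Define

$$
\chi(\xi)=\prod_i(\xi_i-\alpha_i)(\beta_i-\xi_i),\qquad\phi=\chi^k\,\overline R\,D^{k+1},
$$

where $\overline R$ has the conjugate coefficients. Then $\deg\phi\le Mk$ and $\|\phi\|\le M^k\|R\|$. Derivatives of $\phi$ of order less than $k$ vanish on $\partial\Pi$. Integration by parts, (2.3), and (3.5) give

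$$
\int_\Pi\chi^k|R|^2=\frac1{k!}\int_\Pi\phi\,P(\partial)(f-\hat f)=\frac{(-1)^k}{k!}\int_\Pi(f-\hat f)\,P(\partial)\phi\le M^k\delta\|R\|.
$$

Restricting the first integral to a smaller concentric box bounds it below by $M^{-k}\|R\|^2$. Hence $\|R\|\le M^k\delta$. Since $D$ does not vanish on $K$, Lemma 3.4 yields

$$
1=\|P\|\le M^{k+1}\max_K\frac{|R|}{|D|^{k+1}}\le M^k\delta.
$$

Thus $\delta\ge M^{-k}$ for every model of order $r$. ∎

The lower bound needs no restriction on the size of the poles and residues, on their separation, or on the stability margin. By (3.4), the same rate is attained uniformly in $q$, in both the $\mathcal H_2$ and the $\mathcal H_\infty$ norm. It is also attained by real systems, since averaging a model with its conjugate at most doubles the order.

## 4 One Parameter in Dynamics

To apply Theorem 3.5 we need to compute $\kappa$. For generic $q$, the poles of $H(\cdot,q)$ are locally holomorphic functions of $q$. We show that a single curved pole forces the largest exponent. The argument works for any odd number of parameters, which we use in Section 5.

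**Lemma 4.1.** *Let $d$ be odd, and let $f(s,p)$ be a scalar homogeneous rational function. Suppose that $f(s,1,q)$ has a pole along $s=\nu(q)$, where $\nu$ is holomorphic with nonsingular Hessian on an open subset of $\mathbb C^d$. Then $f$ is free.*

*Proof.* Extend $\nu$ to a homogeneous function of $p$ of degree one. Its Hessian $\nu''$ has rank $d$ and kernel $\mathbb Cp$. Put $\tau=s-\nu(p)$. It suffices to show that $P(\partial)f$ still has a pole along $\tau=0$ whenever $P$ is homogeneous and irreducible, because the argument can then be repeated factor by factor.

Let $k=\deg P$ and $g=P^\flat$. Near a generic point of $\tau=0$, write

$$
f=a(p)\tau^{-j}+O(\tau^{-j+1}),\qquad j\ge1.
$$

Here $a\not\equiv0$ is homogeneous of integer degree $\deg f+j$. If $g(\nabla\nu)\not\equiv0$, then $P(\partial)f$ has a pole of order $j+k$. Otherwise the chain rule gives

$$
P(\partial)f=-\Big(\nabla g\cdot\nabla a+\tfrac12\operatorname{tr}(g''\nu'')\,a\Big)\frac{d^{k-1}}{d\tau^{k-1}}\tau^{-j}+O(\tau^{-j-k+2}), \tag{4.1}
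$$

with the derivatives of $g$ evaluated at $\nabla\nu(p)$.

Differentiating $g(\nabla\nu)=0$ gives $\nu''\nabla g=0$. Hence

$$
\nabla g(\nabla\nu(p))=c(p)\,p, \tag{4.2}
$$

with $c$ homogeneous of degree $-1$. The polynomial $g$ is irreducible and the image of $\nabla\nu$ has dimension $d$. That image cannot lie in the singular locus of $\{g=0\}$, so $c\not\equiv0$.

Taking the divergence of (4.2) gives $\operatorname{tr}(g''\nu'')=(d+1)c-c$. By Euler's identity, the bracket in (4.1) therefore equals

$$
c\,a\,(\deg a+d/2).
$$

It is nonzero because $d$ is odd. ∎

**Theorem 4.2.** *Let the FOM (1.1) satisfy the assumptions of Section 1 with $d=1$. Exactly one of the following holds.*

1. *The transfer function is a finite sum*
$$
H(s,q)=\sum_{i,j}\frac{R_{ij}(q)}{(s-\nu_i(q))^j}, \tag{4.3}
$$
*with affine $\nu_i$ and polynomial matrices $R_{ij}$ of degree less than $j$. Then $\varepsilon_r=0$ for all large $r$.*
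2. *All poles of $H$ are affine in $q$, but $H$ is not as in case 1. Then $\varepsilon_r=\exp(-\Theta(r))$.*
3. *Some pole of $H$ is not affine in $q$. Then $\varepsilon_r=\exp(-\Theta(\sqrt r))$.*

*Proof.* In case 3, Lemma 4.1 applied to an entry of $F$ gives $\kappa=2$.

If all poles are affine, partial fractions in $s$ give (4.3) with rational $R_{ij}$. Expand each $R_{ij}$ in partial fractions in $q$ and homogenize. Every entry of $F$ becomes a sum of terms

$$
N(p)\,L(p)^{-l}(s-\nu_i\cdot p)^{-j},
$$

with $N$ a homogeneous polynomial and $L$ a linear form. A function of two linear forms has $h(k)\le k+1$, so Lemma 2.1 gives $\kappa\le1$. In case 1 we may take $l=0$, and the same argument gives $\kappa=0$.

It remains to show that $\kappa=0$ implies case 1. This is the multivariate Kronecker argument [Mou18]. If $\kappa=0$, then $J$ has finite codimension. On polynomials, the functional $\mu$ of Lemma 3.1 is therefore a finite combination of derivatives at points. Expanding (2.2) in powers of $1/s$ shows that each entry of $F$ is a finite combination of functions $p^\alpha/(s-\lambda\cdot p)^{|\alpha|+1}$. This is case 1.

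The rates now follow from Theorem 3.5. ∎

For simple poles, case 1 means affine poles and constant residues. This is exactly the class of FOMs treated in [MBG24, Section 5]. A varying residue makes convergence geometric, and a curved pole makes it root-exponential.

The framework of [MBG24] also allows $b_\ell$ and $c_\ell$ to depend on $q$. Polynomial dependence of fixed degree does not improve the last rate.

**Corollary 4.3.** *In case 3 of Theorem 4.2, the best error remains $\exp(-\Theta(\sqrt r))$ if $b_\ell,c_\ell$ in (1.2) may be polynomials in $q$ of degree bounded independently of $r$.*

*Proof.* Only the lower bound needs proof. Let the residues have degree at most $j$, and let $f$ be an entry of $F$ with a curved pole. By Lemma 4.1, $p_0^jf$ is free. The terms of $p_0^j\hat f$ have polynomial numerators of degree $j$. By Lemma 2.1, they are annihilated by $P^{j+1}(\partial)$ whenever $P^\flat$ vanishes at all $\lambda_\ell$. Repeat the lower bound in Theorem 3.5 with $p_0^jf$, $p_0^j\hat f$, and the normalized polynomial $P^{j+1}$, whose degree is $O(\sqrt r)$. ∎

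## 5 Several Parameters in Dynamics

By definition $\kappa\le d+1$. The exponent is also limited by the number of states, however many parameters there are.

**Theorem 5.1.** *Every FOM (1.1) satisfies*

$$
\kappa\le\min\{d+1,\,2n-2\}.
$$

*For fixed dimensions, equality holds for Lebesgue-almost every choice of $(A_0,\dots,A_d,B,C)$ that is stable on $\mathcal Q$.*

*Proof.* By Lemma 2.1, $\kappa\le\kappa(1/D)$. For $(s,p)$ near $(1,0)$, the Gaussian integral gives

$$
\frac1{D(s,p)}=\pi^{-n}\int_{\mathbb C^n}\exp\Big(-v^*\Big(sI-\sum_ip_iA_i\Big)v\Big)\,dv.
$$

A derivative of order $k$ inserts a polynomial of bidegree $(k,k)$ in $(v,\bar v)$. Thus

$$
h_{1/D}(k)\le\binom{k+n-1}{n-1}^2=O(k^{2n-2}),
$$

which proves the bound.

For each $k$, the number $h_F(k)$ is the rank of the coefficient matrix of the polynomials $D^{k+1}\partial^\alpha F$ with $|\alpha|=k$. Its entries are polynomials in the system data. Outside a null set, all these ranks are therefore maximal simultaneously. So it suffices to find one system, stable or not, with exponent $\kappa_0=\min\{d+1,2n-2\}$. Unused states, parameters, inputs, and outputs can be added without changing $h_F$. The case $n=1$ is immediate, so let $\kappa_0\ge2$.

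If $\kappa_0=2t$, take $B=C^{\mathrm T}=e_1$ and

$$
\mathcal A(q)=\begin{bmatrix}-1&u^{\mathrm T}\\v&-2I_t\end{bmatrix},\qquad H_t(s,q)=\frac{s+2}{(s+1)(s+2)-u^{\mathrm T}v}, \tag{5.1}
$$

where $u=(q_1,q_3,\dots,q_{2t-1})$ and $v=(q_2,q_4,\dots,q_{2t-2},q_{2t-1})$. This uses $t+1\le n$ states and $2t-1\le d$ parameters. The quadratic form $u^{\mathrm T}v$ is nondegenerate, and there is a pole $\nu(q)=-1+u^{\mathrm T}v+O(|q|^4)$. By Lemma 4.1, the homogenization $F_t$ is free in its $2t+1$ variables. Its exponent is therefore $2t$.

If $\kappa_0=2t+1$, then $d=2t$ and $n\ge t+2$. Connect (5.1) in series with $1/(s-q_d)$, which adds one state. In the coordinate $z=s-p_d$, the homogenized transfer function is $p_0F_t/z$, and $p_0F_t$ is free in the remaining variables by Lemma 4.1. Writing $\partial'$ for the derivatives in those variables, we have

$$
\sum_iP_i(\partial')\partial_z^i\,\frac{p_0F_t}{z}=\sum_i\frac{(-1)^ii!}{z^{i+1}}P_i(\partial')(p_0F_t).
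$$

This vanishes only if every $P_i$ is zero. Hence the exponent is $d+1$. ∎

## 6 Examples

### 6.1 Three Interconnections

Let $\mathcal Q=[0,\frac12]$, $G_1=1/(s+1)$, and $G_2=1/(s+2+q)$. Each system below has a stable realization (1.1) with two states and simple poles throughout $\mathcal Q$.

| Connection | $H$ | $\kappa$ | $\varepsilon_r$ |
|---|---|---|---|
| Parallel | $G_1+G_2$ | $0$ | $0$ for $r\ge2$ |
| Series | $G_1G_2$ | $1$ | $\exp(-\Theta(r))$ |
| Feedback | $G_1G_2/(1+G_1G_2)$ | $2$ | $\exp(-\Theta(\sqrt r))$ |

The series connection has affine poles and residues $\pm1/(1+q)$. The denominator of the feedback connection has discriminant $(q+3)(q-1)$, which is not a square, so its poles are not affine. Thus the three basic interconnections realize the three cases of Theorem 4.2.

### 6.2 A Star Network and Huygens' Principle

In (5.1), take $t=d$ and $u=v=q$, with $\mathcal Q\subset\{|q|^2<2\}$. This stable symmetric system couples one state to $d$ others with strengths $q_1,\dots,q_d$. We have

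$$
F=\frac{s+2p_0}{D_0},\qquad D_0=(s+p_0)(s+2p_0)-\sum_{i=1}^dp_i^2.
$$

For odd $d$, Lemma 4.1 gives $\kappa=d+1$.

For even $d$, let $\square$ be the Laplacian in complex linear coordinates in which $D_0$ is a sum of $d+2$ squares. Then

$$
\square D_0^{-j}=2j(2j-d)D_0^{-j-1},
$$

so $\square^{d/2}(1/D_0)=0$. Lemma 2.1 gives $\kappa\le d$, and restriction to $p_d=0$ gives $\kappa\ge d$. Altogether,

$$
\kappa=2\lceil d/2\rceil.
$$

With one or two couplings, accuracy $\varepsilon$ requires order $\Theta(\log^2(1/\varepsilon))$. With three or four, it requires $\Theta(\log^4(1/\varepsilon))$. The operator $\square$ is a wave operator, and the cancellation for even $d$ is the one behind Huygens' principle in odd space dimension $d+1$.

## 7 Conclusions

For each stable system with affine dynamics on a convex body and constant input and output matrices, one integer determines the convergence rate of optimal diagonal models with affine poles and constant residues. We computed this integer for all such systems with one parameter and for almost all with several. The rates are asymptotic for a fixed FOM, and we have not determined the constants in the exponent. It remains open whether $r^{-1/\kappa}\log\varepsilon_r$ converges when $\kappa\ge1$, and whether an iteration based on the interpolatory conditions of [MBG24] attains the optimal rate.
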